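# The Scope of a Probabilistic Calculus of Causal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when the strength of a causal chain or net can be calculated from the strengths of its links. I consider classes of mechanisms that are closed under chaining and random mixing, contain the interventions, and link every variable to every other. There are three results. First, for variables of any kind, five adequacy conditions, none of which prescribes a formula, force a non-negative measure of causal strength to be a rescaled modulus of a real, complex or quaternionic path coefficient. Second, for finite variables, causal relevance is transitive if and only if the mechanisms are strictly monotone or are scalar regressions over one of these three number systems. Third, if a normalized, continuous, real-valued measure determines total strength from locally defined arrow strengths in every net, then it obeys Wright's path rule after rescaling, and causes do not interact. I apply the results to surrogate endpoints in medicine.

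**Contents**

1 Introduction
2 The Framework: Domains of Causal Mechanisms
3 The Representation Theorems
4 Application: Surrogate Endpoints in Medicine
5 Discussion
A Proofs of the Theorems

## 1 Introduction

Causal knowledge comes in pieces. One study tells us how a drug acts on blood pressure, and another how blood pressure acts on recovery. To combine them, we need a **causal calculus**: a measure of causal strength, together with rules that take us from the strengths of the links to the strength of the whole.

Wright (1921, 1934) gave such rules for linear models: multiply along each path, then add over the paths. Good (1961a,b) sought a calculus for probabilistic causation in general, but Salmon (1980) found chains whose links agree on Good's measure and whose overall effects differ. Sprenger (2016, 2018) turned the problem around and made the product rule an axiom. For binary variables on a single path, his Theorem 3 singles out the difference measure

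$$\eta_d(\mathrm C,\mathrm E)=p(\mathrm E\mid do(\mathrm C))-p(\mathrm E\mid do(\neg \mathrm C)).$$

He left open how to treat other kinds of variables, and how strengths combine when there are several paths. Other general measures (e.g., Janzing et al., 2013) quantify individual arrows without supplying such a calculus.

| | Low pressure | Normal pressure | High pressure | Recovery rate |
|---|---|---|---|---|
| Placebo | 0.2 | 0.4 | 0.4 | 0.62 |
| Drug 1 | 0.2 | 0.7 | 0.1 | 0.71 |
| Drug 2 | 0.5 | 0.4 | 0.1 | 0.62 |

Table 1: A hypothetical trial. The drugs act only through blood pressure. The probability of recovery is 0.8 at normal pressure and 0.5 otherwise.

Table 1 shows the difficulty. Each drug moves 30% of the patients out of the high range, and blood pressure matters for recovery. Yet one drug has an effect of 0.09 and the other has none. With a three-valued mediator, even the transitivity of causal relevance fails. Sufficient conditions for transitivity are known (Eells and Sober, 1983; VanderWeele and Robins, 2010; for actual causation, Halpern, 2016), but they do not tell us what other possibilities there are.

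I therefore treat the class of mechanisms as an unknown, along with the measure and the rule of combination. Under the closure assumptions of Section 2, all three turn out to be tightly constrained. A measure that composes along chains, and meets four further conditions, comes from a path coefficient in the real numbers, the complex numbers or the quaternions (Theorem 1). For finite variables, transitivity has just two possible sources. If effects can cancel, it already fixes the measure, up to rescaling and choice of units (Theorem 2 and Corollary 2). For nets with several paths, a normalized, continuous calculus based on one locally defined number per arrow must be Wright's (Theorem 3).

The three number systems enter through classical algebra. The closest precedent for Theorem 1 is Mazur's (1938) theorem on real algebras with a multiplicative norm; see also Omladič and Radjavi (1997) on matrix semigroups with multiplicative spectral radius. Mazur's theorem does not apply directly, since mechanisms cannot be subtracted and I assume neither a product rule nor a triangle inequality. Theorem 2 uses Kaplansky's (1949) refinement of it, and Theorem 3 uses the utility theorem of Herstein and Milnor (1953).

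Section 2 sets up the framework, and Section 3 states the conditions and theorems. Section 4 returns to Table 1. Section 5 discusses the limits of the results. All proofs are in the appendix.

## 2 The Framework: Domains of Causal Mechanisms

### 2.1 Mechanisms, Chains and Lotteries

I identify a variable with its range of values, which may be any measurable space. The same variable can thus occur at several places in a chain. A **mechanism** from $X$ to $Y$ is a probability kernel $K(x,A)=p(Y\in A\mid do(X=x))$. It is **constant** if it does not depend on $x$. The **copy** mechanism $I$ from $X$ to $X$ transmits every value unchanged.

The **chain** $KL$ applies first $K$ and then $L$. The **lottery** $\lambda K+(1-\lambda)L$ applies $K$ with probability $\lambda$ and $L$ otherwise. A **dilution** of $K$ is a lottery $K_t=tK+(1-t)Z$ with $Z$ constant.

A **domain** $\mathcal D$ is a non-empty collection of variables, with a set $\mathcal D(X,Y)$ of admitted mechanisms for each ordered pair, such that:

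1. chains of admitted mechanisms are admitted;
2. lotteries between admitted mechanisms are admitted;
3. for each value $y$, the constant mechanism that sets $Y$ to $y$ is admitted;
4. each $\mathcal D(X,Y)$ contains a non-constant mechanism.

The first condition allows us to ignore a mediator. The second allows us to pool two populations in which different mechanisms operate. The third makes interventions available, and the fourth keeps the domain connected. Dilutions always use admitted constants.

### 2.2 Path Coefficients

Let $\mathbb D$ be one of $\mathbb R$, $\mathbb C$ and the quaternions $\mathbb H$. A **path coefficient** is a map $\chi$ from admitted mechanisms to $\mathbb D$ such that

$$\chi(KL)=\chi(K)\chi(L),\qquad \chi(\lambda K+(1-\lambda)L)=\lambda\chi(K)+(1-\lambda)\chi(L).$$

It must also be $0$ on constant mechanisms, $1$ on admitted copies, and non-zero somewhere on each $\mathcal D(X,Y)$.

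For an example, take a single variable ranging over the unit sphere of $\mathbb D$. Admit all mechanisms for which

$$\mathbb E[Y\mid do(X=x)]=x\,\chi+b\qquad\text{for some }\chi,b\in\mathbb D.\tag{1}$$

The slope $\chi$ is then a path coefficient. For $\mathbb D=\mathbb R$, the sphere has two points, every mechanism is admitted, and $\chi=\eta_d$. This is Sprenger's setting. For $\mathbb D=\mathbb C$, the variable is an angle, such as the phase of a biological rhythm. Here $\chi$ records both how reliably the phase is transmitted and how far it is shifted. For $\mathbb D=\mathbb H$, a mechanism may multiply its input by a random unit quaternion. Equation (1) also covers ordinary linear regression between bounded real-valued variables.

## 3 The Representation Theorems

### 3.1 General Adequacy Conditions

A measure of causal strength $\eta$ assigns a real number to each admitted mechanism. The first two conditions fix the scale and exclude jumps.

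**Normalization** All copy mechanisms are admitted and have strength $1$. Constant mechanisms have strength $0$. Each $\mathcal D(X,Y)$ contains a mechanism of positive strength.

**Continuity** For all $K,L\in\mathcal D(X,Y)$, the strength of $\lambda K+(1-\lambda)L$ is continuous in $\lambda$.

A non-constant mechanism may still have strength zero. A regression slope, for instance, ignores effects on the variance.

The next condition is the least we can ask of a calculus.

**Chain Determination** There is a function $g$ such that $\eta(KL)=g(\eta(K),\eta(L))$ for all chains.

Nothing is assumed about the form of $g$. I only add that effective links make an effective chain.

**Transitivity** If $\eta(K)\neq0$ and $\eta(L)\neq 0$, then $\eta(KL)\neq0$.

### 3.2 Chains and the Three Kinds of Path Coefficient

In this subsection $\eta$ is non-negative: it measures the size of an effect and ignores its direction. Suppose that $K$ operates in half of a population and a far weaker mechanism in the other half. The pooled mechanism should be no stronger than $K$. It should also retain some fixed fraction of the strength of $K$. Dilution lets us say this in purely comparative terms.

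**Dominance** There is a $\delta\in(0,1)$ such that, for all $K,L\in\mathcal D(X,Y)$,

$$\eta(L)\le\eta(K_\delta)\quad\Longrightarrow\quad \eta(K_\delta)\le\eta(\tfrac12K+\tfrac12L)\le\eta(K).$$

Given the other conditions, the choice of the constant in $K_\delta$ makes no difference (Lemma 1 in the appendix). Call a non-negative measure **adequate** if it satisfies all five conditions.

**Theorem 1 (Representation Theorem for Chains)** *A non-negative measure $\eta$ on a domain containing the copy mechanisms is adequate if and only if*

$$\eta(K)=h(|\chi(K)|),$$

*where $\chi$ is a path coefficient with values in $\mathbb R$, $\mathbb C$ or $\mathbb H$, and $h$ is continuous and strictly increasing, with $h(0)=0$ and $h(1)=1$.*

The variables may be discrete, continuous or infinite-dimensional, and the mechanisms need not form a parametric family. Even so, at most four real coordinates of a mechanism matter for the strength of any chain or lottery in which it occurs. Sprenger's product rule is now a conclusion.

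None of the three cases is redundant. The strengths of lotteries, calibrated against dilutions, determine the inner products between coefficients. They therefore determine the dimension of the span of $\chi(\mathcal D(X,X))$, which is $1$, $2$ and $4$ in the three sphere domains.

The theorem also shows where the search for a measure must fail.

**Corollary 1** *No adequate measure exists on a domain that admits all mechanisms from some finite variable with at least three values to itself.*

Dominance does real work here. On three-valued variables, $|\det K|$ satisfies the other four conditions; its logarithm is familiar from phylogenetics (Steel, 1994). But it allows a lottery between two mechanisms of strength zero to have positive strength.

### 3.3 Transitivity and Regression Measures

We can also begin without any measure. Call a domain **transitive** if every chain of two non-constant mechanisms is non-constant. Say that effects **can cancel** if some lottery between two non-constant mechanisms is constant, as when a drug helps one group and harms another.

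A **contrast** on $X$ is a finite signed measure of total mass zero, that is, a multiple of the difference of two distributions. A mechanism $K$ takes a contrast $w$ to a contrast $wK$. Two properties of a domain are each sufficient for transitivity.

**Strict Monotonicity** Each variable $X$ has a non-empty convex set $W_X$ of non-zero contrasts, such that every non-constant $K\in\mathcal D(X,Y)$ maps $W_X$ into $W_Y$.

Think of $W_X$ as the improvements in the distribution of $X$. The condition says that every non-constant mechanism turns improvements into improvements.

**Scalar Regression** For some $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$, each variable has a bounded, measurable, non-constant score $f_X:X\to\mathbb D$, such that every $K\in\mathcal D(X,Y)$ satisfies

$$\mathbb E[f_Y(Y)\mid do(X=x)]=f_X(x)\,\chi(K)+b(K),$$

and $\chi(K)=0$ only if $K$ is constant.

The slope $\chi$ is then a path coefficient.

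For infinite variables I use a stronger form of transitivity. Let

$$\|K\|=\sup_{x,x',A}|K(x,A)-K(x',A)|.$$

This is Dobrushin's (1956) coefficient, the largest value of $\eta_d$ that can be extracted from $K$. A domain is **robustly transitive** if for all $X,Y,Y'$ there is a $c>0$ such that $\|KL\|\ge c\|K\|\|L\|$ whenever $K\in\mathcal D(X,Y)$ and $L\in\mathcal D(Y,Y')$.

**Theorem 2 (Representation Theorem for Transitivity)**

*(a) A domain of finite variables is transitive if and only if it satisfies Strict Monotonicity or Scalar Regression. If it is transitive and effects can cancel, it satisfies Scalar Regression.*

*(b) A domain of arbitrary variables that is robustly transitive, and in which effects can cancel, satisfies Scalar Regression.*

Thus a single instance of cancellation, together with the relevant form of transitivity, makes every mechanism in the domain linear in suitable scores. The qualitative notion of relevance then settles the quantitative one.

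**Corollary 2** *Suppose that a domain contains the copy mechanisms and that effects can cancel. Suppose also that it is either transitive with finite variables, or robustly transitive. Then the absolute regression slope $|\chi|$ is adequate. Every adequate measure is ordinally equivalent to it, after each score has been multiplied by a suitable positive number.*

### 3.4 Several Paths and Wright's Rule

Now let mechanisms have several parents. A **net** is a finite directed acyclic graph with a variable at each vertex and an admitted mechanism at each non-root. One root is the cause $C$, the other roots are held at fixed values, and one non-root is the effect $E$. Random background causes can be represented by constant mechanisms. The **total mechanism** of the net is $p(E\in\cdot\mid do(C=c))$.

A **network domain** extends a domain by mechanisms with several parents, subject to three requirements. Lotteries between admitted mechanisms are admitted. An admitted one-parent mechanism remains admitted when parents that it ignores are added. The total mechanism of every net is admitted.

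Fixing all parents but one gives a one-parent mechanism, which describes the remaining arrow in that **context**. There are many ways to summarize an arrow's strengths across contexts, such as a fixed average or a maximum. I allow any of them, subject to the following condition. The measure $\eta$ may now take either sign.

**Locality** The strength of an arrow is a real number that depends only on the mechanism at its head and on the parent concerned. If the arrow has the same strength in every context, then that is its strength.

Good's programme can now be stated precisely.

**Network Determination** The strength of the total mechanism of a net depends only on the graph, the positions of $C$ and $E$, and the strengths of the arrows.

**Theorem 3 (Representation Theorem for Nets)** *Let a measure on a network domain satisfy Normalization, Continuity, Locality and Network Determination. Then every arrow has the same strength in all contexts. Moreover, there is a strictly increasing rescaling $\chi$ of $\eta$ which is a real path coefficient and which satisfies, in every net,*

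$$\chi(\text{total mechanism})=\sum_{\text{paths from }C\text{ to }E}\ \prod_{\text{arrows on the path}}\chi(\text{arrow}).\tag{2}$$

Neither Transitivity nor Dominance is assumed. The conditions can be met: for bounded real-valued variables, admit the mechanisms whose conditional mean is an affine function of the parents, and use the slopes as strengths.

The complex and quaternionic measures drop out at this stage. Two paths with the same strengths can reinforce or cancel each other according to their phases, and the strengths do not record the phases.

## 4 Application: Surrogate Endpoints in Medicine

Drugs are often evaluated by their effect on a marker, whose effect on the clinical outcome is known from other studies. This inference can fail even for the sign of the effect (Chen et al., 2007). One might hope to repair it with a better measure of causal strength. Theorem 1 shows what any adequate repair presupposes.

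Consider binary treatments and binary outcomes. Let $K_1,K_2,\dots$ be mechanisms from treatments to a marker, and $L_1,L_2,\dots$ mechanisms from that marker to outcomes. Suppose that they all belong to a domain with an adequate measure. Between binary variables every path coefficient equals $\eta_d$ (see the remark after Lemma 3). Hence

$$|\eta_d(K_iL_j)|=|\chi(K_i)|\,|\chi(L_j)|.$$

The table of absolute risk differences must therefore have rank at most one. This is a testable constraint, and it does not depend on which adequate measure we had in mind.

The data in Table 1 pass the test. Score normal pressure as $1$ and the other values as $0$. The two drugs then have slopes $0.3$ and $0$, and the link to recovery has slope $0.3$. The products are the observed effects, $0.09$ and $0$.

Now add a second outcome, stroke, with risk $0.4$ at high pressure and $0.1$ otherwise. Both drugs lower this risk by $0.09$, so the table has rank two. No domain that contains these four mechanisms has an adequate measure. We can have a calculus for either outcome, but no adequate measure summarizes the drugs' effects on blood pressure for both.

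## 5 Discussion

Table 2 places some natural measures with respect to the main conditions.

| Measure | Mechanisms | CD | TR | DOM | ND |
|---|---|---|---|---|---|
| Difference $\eta_d$ | binary, additive | yes | yes | yes | yes |
| Difference $\eta_d$ | binary, unrestricted | yes | yes | yes | no |
| Regression slope | bounded real, affine means | yes | yes | yes | yes |
| Modulus of the slope | complex or quaternionic sphere | yes | yes | yes | no |
| Dobrushin coefficient | three values, unrestricted | no | no | yes | no |
| Absolute determinant | three values, unrestricted | yes | yes | no | no |

Table 2: CD = Chain Determination, TR = Transitivity, DOM = Dominance (applied to the absolute value), ND = Network Determination with local arrow strengths.

The results strengthen Sprenger's case for $\eta_d$, since the product rule that supports it need not be postulated. They also limit that case. A calculus of the kind considered here exists only where the mechanisms have a linear structure. To use one is therefore to make an empirical claim about the mechanisms.

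The assumptions should be kept in view. Nets of noisy-OR gates without background causes are determined by their causal powers in the sense of Cheng (1997). They escape Theorem 3 because that class is not closed under lotteries and lacks the mechanism that switches a variable on unconditionally. Locality matters too. Methods that apportion a total effect by using the full model (Pearl, 2001; Wang et al., 2021) answer a different question and are not excluded.

Three problems remain open. The first is to classify the measures on arbitrary domains when Dominance is dropped. The second is to find the counterpart of Theorem 2(a) for infinite variables when effects cannot cancel. The third is to extend Theorem 3 to calculi that assign several numbers to each arrow, where complex and quaternionic versions of Equation (2) become available.

## A Proofs of the Theorems

I use four published results.

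- **Frobenius.** A real associative division algebra in which every element is algebraic over $\mathbb R$ is isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb H$ (Lam, 2001, §13).
- **Gelfand.** Let a commutative unital real algebra carry a non-zero submultiplicative seminorm. Its bounded unital homomorphisms $\psi$ into $\mathbb C$ form a non-empty compact set under pointwise convergence, and $\max_\psi|\psi(A)|=\lim_n\|A^n\|^{1/n}$. This is the spectral radius formula for the completed complexification (Bonsall and Duncan, 1973).
- **Kaplansky.** A non-zero associative real normed algebra in which $\|AB\|\ge c\|A\|\|B\|$ for some $c>0$ is isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb H$. No unit need be assumed (Kaplansky, 1949; Cabrera García and Rodríguez Palacios, 1995).
- **Herstein–Milnor.** Let a complete preorder on a convex set be continuous along segments. Suppose that $K\sim K'$ implies $\frac12K+\frac12L\sim\frac12K'+\frac12L$. Then the preorder is represented by an affine real function (Herstein and Milnor, 1953).

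**Lemma 1** *Assume Normalization, Continuity, Chain Determination and Transitivity. There is an increasing homeomorphism $\varphi$ of $[0,1]$ such that, for every variable, every admitted $K$ and every choice of constant,*

$$\eta(I_t)=\varphi(t),\qquad g(\varphi(t),\varphi(u))=\varphi(tu),\qquad \eta(K_t)=g(\eta(K),\varphi(t)).$$

**Proof:** For a constant $Z\in\mathcal D(X,X)$, put $I^Z_t=tI+(1-t)Z$ and $\varphi_Z(t)=\eta(I^Z_t)$. Since $I^Z_tI^Z_u=I^Z_{tu}$, we have $g(\varphi_Z(t),\varphi_Z(u))=\varphi_Z(tu)$. The function $\varphi_Z$ is continuous, with $\varphi_Z(0)=0$ and $\varphi_Z(1)=1$. It is non-zero near $1$, and hence on all of $(0,1]$ by Transitivity. This is the only use of Transitivity in the lemma.

Suppose that $\varphi_Z(t)=\varphi_Z(u)$ with $0<t<u$, and put $r=t/u$. Chaining both mechanisms with $I^Z_{r^k}$ gives $\varphi_Z(ur^{k+1})=\varphi_Z(ur^k)$ for all $k\geq 0$. So $\varphi_Z(u)=\varphi_Z(0)=0$, a contradiction. Thus $\varphi_Z$ is injective, and so it is an increasing homeomorphism of $[0,1]$.

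Fix one of these functions and call it $\varphi$. Each $\varphi^{-1}\circ\varphi_Z$ is a multiplicative homeomorphism of $[0,1]$. Hence $\varphi_Z(t)=\varphi(t^{\alpha(Z)})$ for some $\alpha(Z)>0$.

Let $K\in\mathcal D(X,Y)$ have strength $\varphi(r)$ with $r\in(0,1]$. Let $Z'$ be the constant mechanism from $Y$ to $Y$ with the same output distribution as $ZK$. It is admitted, since we can precede $ZK$ by any admitted mechanism from $Y$ to $X$. Then

$$I^Z_tK=tK+(1-t)ZK=KI^{Z'}_t .$$

Taking strengths gives $t^{\alpha(Z)}r=r\,t^{\alpha(Z')}$, so $\alpha(Z)=\alpha(Z')$.

With $Z=Z_1$ and $K=I^{Z_2}_{1/2}$, this says that $\alpha(Z_1)=\alpha(\frac12Z_1+\frac12Z_2)$. By symmetry, $\alpha(Z_1)=\alpha(Z_2)$ for any two constants on the same variable. By Normalization and Continuity, every $\mathcal D(X,Y)$ contains a mechanism with strength in $(0,1]$. So $\alpha$ is also the same for different variables, and it equals $1$. Finally, every dilution $K_t$ has the form $KI^Z_t$. q.e.d.

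**Lemma 2** *Let $T$ be a convex cone in a commutative real algebra, containing $0$ and $1$ and closed under products. Let $N:T\to[0,\infty)$ satisfy $N(1)=1$, $N(AB)=N(A)N(B)$, and $N(aA)=aN(A)$ for $a\ge0$. Suppose that for some $\kappa\ge1$,*

$$N(A+B)\le\kappa\max\{N(A),N(B)\},\qquad N(A)\le\kappa\max\{N(A+B),N(B)\}.\tag{3}$$

*Then there is a unital homomorphism $\psi:T-T\to\mathbb C$ with $N=|\psi|$ on $T$.*

**Proof:** We first use a standard argument from valuation theory (Artin, 1967). By (3), a sum of $2^k$ terms has $N$ at most $\kappa^k$ times that of its largest term. For $n=2^k-1$, the binomial expansion gives

$$N(A+B)^n\le\kappa^k\max_j\binom nj N(A)^jN(B)^{n-j}\le\kappa^k(N(A)+N(B))^n .$$

Taking $n$th roots and letting $k\to\infty$ shows that $N$ is subadditive.

It follows that

$$\|R\|=\inf\{N(A)+N(B):R=A-B,\ A,B\in T\}$$

is a submultiplicative seminorm on $T-T$. If $A=A'-B'$ with all three in $T$, the second inequality in (3) gives $N(A)\le\kappa(N(A')+N(B'))$. Hence $N/\kappa\le\|\cdot\|\le N$ on $T$. Applying this to powers and using Gelfand's formula, we get

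$$N(A)=\max_\psi|\psi(A)|\qquad(A\in T).$$

For $N(A)>0$, let $F_A$ be the non-empty closed set of homomorphisms at which this maximum is attained. Since $N$ is multiplicative, $F_{A_1\cdots A_k}\subseteq F_{A_1}\cap\dots\cap F_{A_k}$. By compactness, some $\psi$ lies in every $F_A$. It also vanishes wherever $N$ does. q.e.d.

**Proof of Theorem 1:** If $\eta=h(|\chi|)$, the first four conditions are immediate. The triangle inequality gives Dominance with $\delta=1/3$. For the converse, let $\eta$ be adequate.

*Step 1: a multiplicative scale.* Given $K$, choose $t>0$ so small that $\eta(K_t)\le1$, and put

$$N(K)=\varphi^{-1}(\eta(K_t))/t .$$

By Lemma 1, this does not depend on $t$, it depends only on $\eta(K)$, and $N(K_t)=tN(K)$. The chain $K_tL_u$ is a dilution $(KL)_{tu}$, so $N(KL)=N(K)N(L)$.

Suppose that $\eta(K)<\eta(L)$. By Continuity, $\eta(K)=\eta(L_u)$ for some $u<1$. By Transitivity, $N(L)>0$. So $N(K)=uN(L)<N(L)$. The ranges of $\eta$ and $N$ are intervals. Hence $\eta=h(N)$ for an increasing homeomorphism $h$ that fixes $0$ and $1$. In particular, $N$ is continuous along lotteries.

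*Step 2: cones.* Let $\Gamma_{XY}=\{aK:a\ge0,\ K\in\mathcal D(X,Y)\}$, and put $N(aK)=aN(K)$. These sets of kernels are closed under sums and under composition. Adding a multiple of an admitted constant does not change $N$, because $N(K_t)=tN(K)$. We can therefore give any two elements the same total mass before applying Dominance. This yields

$$N(B)\le\delta N(A)\quad\Longrightarrow\quad\delta N(A)\le N(A+B)\le2N(A).\tag{4}$$

I claim that (3) holds with $\kappa=4/\delta^2$. The second inequality follows at once from (4). For the first, let $N(B)\le N(A)=m$, and suppose that $N(A+B)\ge m/\delta^2$. Apply (4) to the two decompositions

$$(A+B)+A/\delta=(1+1/\delta)A+B .$$

This gives $\delta N(A+B)\le2(1+1/\delta)m$, so $N(A+B)\le\kappa m$.

Fix a variable $O$ and write $S=\Gamma_{OO}$. This is a cone in the algebra of bounded signed kernels on $O$, whose unit $1$ is the copy mechanism. There are two cases.

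*Step 3: the case where $N(1+A)=1+N(A)$ for all $A\in S$.* Apply $N$ to the identity

$$(1+tA)(1+tB)=1+t(A+B+tAB).$$

For $t>0$ this gives

$$N(A+B+tAB)=N(A)+N(B)+tN(A)N(B).$$

Letting $t\to0$ shows that $N$ is additive on $S$. For general $X,Y$, choose $U\in\Gamma_{OX}$ and $V\in\Gamma_{YO}$ with $N(U)=N(V)=1$. Then $N(K)=N(UKV)$, so $N$ is additive on $\Gamma_{XY}$ too. Thus $\chi=N$ is a real path coefficient.

*Step 4: the case where $N(1+A)\ne1+N(A)$ for some $A\in S$.* Apply Lemma 2 to the polynomials in this $A$ with non-negative coefficients, and put $z=\psi(A)$. Then $|1+z|\neq1+|z|$, so $z\notin[0,\infty)$.

There is a polynomial $q$ with non-negative coefficients such that $q(z)=-1$. For negative $z$ this is clear. For non-real $z$, the powers of $z$ lie in no closed half-plane bounded by a line through $0$, so they generate $\mathbb C$ as a convex cone. Hence $J=q(A)\in S$ satisfies $N(1+J)=0$.

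Call $Z\in S$ null if $N(Z)=0$. Sums of null elements are null by (3), and so are products with a null factor. For any $B\in S$ and null $Z$, the power $(B+Z)^n$ is $B^n$ plus a null element. By (3),

$$\kappa^{-1}N(B)^n\le N(B+Z)^n\le\kappa N(B)^n .$$

Therefore $N(B+Z)=N(B)$.

The differences of null elements form an ideal in the algebra $S-S$. Let $\mathcal B$ be the quotient. Since $-B$ and $JB$ have the same class, $S$ maps onto $\mathcal B$. By the preceding paragraph, $N$ descends to $\mathcal B$. It keeps all the properties listed in Lemma 2, and it vanishes only at $0$.

For $b\in\mathcal B$, apply Lemma 2 to the subalgebra $\mathbb R[b]$. The resulting $\psi$ is injective, so $\mathbb R[b]$ is isomorphic to $\mathbb R$ or $\mathbb C$. Thus $\mathcal B$ is an algebraic division algebra. By Frobenius' theorem it is some $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$. Embeddings of $\mathbb R[b]$ into $\mathbb C$ preserve the modulus, so $N(b)=|b|$. We have obtained an additive, multiplicative, positively homogeneous surjection $\chi_0:S\to\mathbb D$ with $N=|\chi_0|$ and $\chi_0(J)=-1$.

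*Step 5: extending $\chi_0$ to all variables.* For each $Y$, choose $U_Y\in\Gamma_{OY}$ with $N(U_Y)=1$. Since $\chi_0$ is surjective, we can choose $V_Y\in\Gamma_{YO}$ with $\chi_0(U_YV_Y)=1$. Then $N(V_Y)=1$. Define

$$\chi(K)=\chi_0(U_XKV_Y)\qquad(K\in\mathcal D(X,Y)).$$

This map is affine, it is $1$ on copies, and $|\chi|=N$.

To check multiplicativity, let $A\in\Gamma_{OY}$ and $B\in\Gamma_{YO}$. Put $R=A+JAV_YU_Y$. Then $\chi_0(RV_Y)=0$, so $N(R)=0$, and so $\chi_0(RB)=0$. This says that

$$\chi_0(AB)=\chi_0(AV_Y)\,\chi_0(U_YB).$$

For $K\in\mathcal D(X,Y)$ and $L\in\mathcal D(Y,Y')$, take $A=U_XK$ and $B=LV_{Y'}$. We obtain $\chi(KL)=\chi(K)\chi(L)$. q.e.d.

**Proof of Corollary 1:** Let the values be $0,\dots,n-1$, and let $Z$ set the value to $0$. For $i,j\neq0$, let $Q_{ij}$ send $i$ to $j$ and everything else to $0$. If $i\ne j$, then $Q_{ij}^2=Z$, so any path coefficient vanishes on $Q_{ij}$. Since $n\ge3$, each $Q_{ii}$ equals $Q_{ij}Q_{ji}$ for some $j\ne i$, so $\chi(Q_{ii})=0$. But $\sum_iQ_{ii}=I+(n-2)Z$. Dividing by $n-1$ and applying $\chi$ gives $\chi(I)=0$, a contradiction. Now use Theorem 1. q.e.d.

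For the next proofs, let $K^\circ$ be the operator $w\mapsto wK$ on contrasts. Its operator norm for total variation is $\|K\|$, and it vanishes exactly when $K$ is constant. Put

$$\Delta_{XY}=\{aK^\circ:a\ge0,\ K\in\mathcal D(X,Y)\}.$$

These are convex cones, closed under composition. Transitivity of the domain means that products of non-zero elements are non-zero. Effects can cancel exactly when some $\Delta_{XY}$ contains a non-zero element together with its negative.

**Proof of Theorem 2:** Under Strict Monotonicity, a chain of two non-constant mechanisms sends any $w\in W_X$ to a non-zero contrast. Under Scalar Regression, it has non-zero slope. In both cases the chain is non-constant. It remains to prove the converse claims.

*Finite variables, no cancellation.* Among all non-zero elements of all the cones, choose $B\in\Delta_{XO}$ of least rank. Let $v$ be a non-zero contrast in its image. For non-zero $A\in\Delta_{OY}$, the product $BA$ is non-zero, so its rank is at least that of $B$. Hence $A$ is injective on the image of $B$, and $vA\ne0$. Define

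$$W_Y=\{vA:A\in\Delta_{OY},\ A\neq0\}.$$

This set is non-empty and does not contain $0$. It is convex because effects cannot cancel. By transitivity, non-constant mechanisms map these sets into each other. This is Strict Monotonicity.

*Cancellation, in part (a) or (b).* Fix a variable $O$ and let $\mathcal I=\Delta_{OO}\cap(-\Delta_{OO})$. This is a real algebra, closed under multiplication by $\Delta_{OO}$ on either side. It is non-zero: compose a cancelling pair with non-constant mechanisms from and to $O$.

It satisfies $\|AB\|\ge c\|A\|\|B\|$ for some $c>0$. In part (b) this is assumed. In part (a) it follows from transitivity and the compactness of the unit sphere of $\mathcal I$. By Kaplansky's theorem, $\mathcal I$ is some $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$. Let $e$ be its unit.

For $A\in\Delta_{OY}$, the operator $A+(-e)A$ lies in $\Delta_{OY}$, and multiplying it by $e$ on the left gives $0$. By transitivity, $A=eA$. In particular, $\Delta_{OO}=\mathcal I=\mathbb D$.

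We can therefore choose $U_X\in\Delta_{OX}$ and $V_X\in\Delta_{XO}$ with $U_XV_X=e$. For $B\in\Delta_{XO}$, the operator $B+V_X(-U_XB)$ lies in $\Delta_{XO}$, and multiplying it by $U_X$ on the left gives $0$. Hence $B=V_XU_XB$.

Put $\chi(K)=U_XK^\circ V_Y\in\mathbb D$. By transitivity, this vanishes only for constant $K$. Taking $B=K^\circ V_Y$ gives

$$K^\circ V_Y=V_X\,\chi(K).\tag{5}$$

To construct the scores, choose a contrast $w_0=w_0e$ on $O$ and an event $G$ with $w_0(G)\ne0$. For each contrast $w$ on $O$, define $\ell(w)\in\mathbb D$ by

$$\operatorname{Re}(\ell(w)d)=(wd)(G)\quad\text{for all }d\in\mathbb D .$$

Then $\ell$ is real-linear, $\ell(wd)=\ell(w)d$, and $\ell(w_0)\ne0$.

Each $V_Xd$ is induced by a multiple of a kernel. So there is a bounded measurable $f_X:X\to\mathbb D$ with $\ell(wV_X)=\int f_X\,dw$ for all contrasts $w$ on $X$. This function is non-constant, as the contrast $w=w_0U_X$ shows. By (5),

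$$\int f_Y\,d(wK)=\Big(\int f_X\,dw\Big)\chi(K).$$

Taking $w$ to be the difference of two point masses gives Scalar Regression. q.e.d.

**Lemma 3** *Every path coefficient $\chi$ induces a well-defined, additive and multiplicative map $aK^\circ\mapsto a\chi(K)$ on the cones $\Delta_{XY}$.*

**Proof:** By dilution, it is enough to show that $K^\circ=L^\circ$ implies $\chi(K)=\chi(L)$. In that case, $K(x,\cdot)-L(x,\cdot)$ does not depend on $x$. For an admitted constant $Z$ from $X$ to $X$, we get $\frac12K+\frac12ZL=\frac12L+\frac12ZK$. Now apply $\chi$. q.e.d.

*Remark.* From a binary variable to itself, $K^\circ$ is multiplication by $\eta_d(K)$. If the copy is admitted, Lemma 3 and $\chi(I)=1$ give $\chi(K)=\eta_d(K)$.

**Proof of Corollary 2:** The slope $\chi$ constructed in the proof of Theorem 2 is a path coefficient, so $|\chi|$ is adequate. By Theorem 1, any adequate measure is ordinally equivalent to $|\chi'|$ for some path coefficient $\chi'$.

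Since the copy is admitted, $e$ is the identity operator. By Lemma 3, $\chi'$ restricts to a unital homomorphism on $\Delta_{OO}=\mathbb D$, which must preserve the modulus. Put $a_X=|\chi'(U_X)|$. Then $a_X|\chi'(V_X)|=1$, and

$$|\chi(K)|=|\chi'(U_XK^\circ V_Y)|=a_X\,|\chi'(K)|\,a_Y^{-1}.$$

Thus $|\chi'|$ is the absolute slope for the scores $a_Xf_X$. q.e.d.

**Proof of Theorem 3:**

*Step 1: no interaction.* Consider a net with a single mechanism, where one parent is $C$ and the other parents are roots. Changing the values of those roots changes no arrow strength, by Locality. So it does not change the total strength. Hence each arrow has the same strength in every context, and this is its strength as an arrow.

*Step 2: an affine scale.* Network Determination, applied to a path of two arrows, gives Chain Determination.

Next, let $C$ have two children, with mechanisms $K,L\in\mathcal D(X,Y)$. Let $E$ copy the first child with probability $\lambda$ and the second otherwise. The total mechanism of this net is $\lambda K+(1-\lambda)L$. Its strength is unchanged if $K$ is replaced by an equally strong member of $\mathcal D(X,Y)$.

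By the Herstein–Milnor theorem, the ordering of $\mathcal D(X,Y)$ by $\eta$ is represented by an affine function $\chi$. We take it to vanish on constants. It follows that $\eta(I_t)>0$ for $t>0$, so Lemma 1 holds without the assumption of Transitivity.

The two arrows into $E$ therefore have strengths $\varphi(\lambda)$ and $\varphi(1-\lambda)$, whatever the variables are. So the strength of $\lambda K+(1-\lambda)L$ is a function of $\lambda$, $\eta(K)$ and $\eta(L)$ alone.

Scale $\chi$ on each $\mathcal D(X,Y)$ so that $\chi(K)=r$ whenever $\eta(K)=\varphi(r)$. This is possible because $\eta(K)=\varphi(r)$ implies $\eta(K_t)=\varphi(rt)$.

Suppose that $\eta(K)=\eta(K')$, possibly for different pairs of variables. Choose $L$ and $L'$ for those pairs with a common strength in $(0,1)$. For small $\lambda>0$, the lotteries $\lambda K+(1-\lambda)L$ and $\lambda K'+(1-\lambda)L'$ have a common strength in $(0,1)$. They therefore have the same value of $\chi$, and so $\chi(K)=\chi(K')$. Thus $\chi$ is a function of $\eta$ on the whole domain. That function is strictly increasing, because each set $\eta(\mathcal D(X,Y))$ is an interval containing $0$.

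*Step 3: products.* For fixed $L$, the value $\chi(KL)$ is affine in $K$, depends only on $\chi(K)$, and vanishes for constant $K$. So it is proportional to $\chi(K)$. If $\eta(K)=\varphi(r)$ with $r>0$, then Chain Determination gives $\chi(KL)=\chi(I_rL)=r\chi(L)$. Hence $\chi(KL)=\chi(K)\chi(L)$ in general, and $\chi$ is a path coefficient.

*Step 4: sums.* We prove (2) by induction on the number of arrows. Suppose first that every non-root has one parent. Tracing back from $E$ leads either to $C$, where Step 3 applies, or to another root, where both sides of (2) are zero.

Otherwise, choose a vertex with $n\geq2$ parents and mechanism $F$. Write $T(F)$ for the left side of (2) and $W(F)$ for the right side, with the rest of the net held fixed. Both are affine in $F$. For $W$, this holds because each path contains at most one arrow into the chosen vertex.

Let $F_i$ be obtained by fixing a context for the $i$th parent, and regard it as a mechanism that ignores the other parents. Let $Z$ be an admitted constant. The two admitted mechanisms

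$$\tfrac1nF+\big(1-\tfrac1n\big)Z\qquad\text{and}\qquad\tfrac1n\sum_iF_i$$

give every arrow the same coefficient, namely $1/n$ times its coefficient under $F$. By Network Determination, they have the same value of $T$. Hence

$$T(F)=\sum_iT(F_i)-(n-1)T(Z).$$

The same identity holds for $W$. In the nets with $F_i$ or $Z$, we can delete all but one of the arrows into the chosen vertex without changing either side of (2). By induction, $T(F_i)=W(F_i)$ and $T(Z)=W(Z)$. Therefore $T(F)=W(F)$. q.e.d.
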